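\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\hc}{{\mathsf{H}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ED}{\mathsf{ED}}

\begin{document}
\title{Euclidean distance degree of the symplectic Grassmannian: the order of growth}
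\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Ye showed that the Grassmannian has Euclidean distance degree $\binom{n}{k}$, with all stationary points given by one eigenvalue decomposition, and asked about the symplectic Grassmannian. We show that neither feature carries over. For $2\le k\le n/2$, the Euclidean distance degree of the involution model of symplectic $2k$-planes in $\RR^{2n}$ lies between $(n/42k)^{2k^2-k}$ and $(26n/k)^{2k^2-k}$. For $k=1$ it is exactly $n^2$. Its logarithm has order $k^2\log(n/k)$ uniformly in $1\le k\le n/2$, so the degree is $2^{\Theta(n^2)}$ when $k=\lfloor n/2\rfloor$. The lower bound comes from holomorphic forms on a variety of Lagrange multipliers.
\end{abstract}

\maketitle

\section{The symplectic Grassmannian}\label{sec:intro}

Let $J_{2n}=\begin{bsmallmatrix}0&I_n\\-I_n&0\end{bsmallmatrix}$. A symplectic subspace of $\RR^{2n}$ is encoded by the involution that equals $1$ on it and $-1$ on its symplectic complement. This gives the \emph{involution model} of the symplectic Grassmannian \cite{LLuY},
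\[
\Gr_{\Sp}(2k,\RR^{2n})\coloneqq\{X\in\RR^{2n\times 2n}: X^\tp J_{2n}X=J_{2n},\; X^2=I,\; \tr X=4k-2n\}.
\]
The complex solutions of these equations form a smooth irreducible variety of dimension $4k(n-k)$, homogeneous under $\Sp_{2n}(\CC)$. We write $\ED(k,n)$ for its \emph{Euclidean distance degree} \cite{DHOST}. This is the number of complex stationary points on it of
\[
\delta_A(X)=\tfrac12\lVert X-A\rVert^2,\qquad \lVert X\rVert^2\coloneqq\tr(X^\tp X),
\]
for a generic matrix $A$. The map $X\mapsto -X$ shows that $\ED(k,n)=\ED(n-k,n)$, so it suffices to treat $k\le n/2$.

Lai, Lim, and Ye \cite{LLY} computed the Euclidean distance degrees of the standard matrix models of the Grassmann, flag, and Stiefel manifolds. Their answers are $\binom nk$, a multinomial coefficient, and $2^k$, all at most $2^{O(n\log n)}$. For the Grassmannian, the stationary points are read off from the eigenvectors of $A$. They left the determination of $\ED(k,n)$ as an open problem. Our main result determines its order of growth and shows that this picture does not extend.

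\begin{theorem}\label{thm:main}
Let $1\le k\le n/2$.
\begin{enumerate}[\upshape(i)]
\item\label{it:one} $\ED(1,n)=n^2$.
\item\label{it:two} If $k\ge2$, then
\[
\Bigl(\frac{n}{42k}\Bigr)^{2k^2-k}\le\ED(k,n)\le\Bigl(\frac{26n}{k}\Bigr)^{2k^2-k}.
\]
\item\label{it:three} There are absolute constants $c_1,c_2>0$ such that
\[
c_1k^2\log(n/k)\le\log\ED(k,n)\le c_2k^2\log(n/k).
\]
\end{enumerate}
\end{theorem}

For fixed $k\ge2$, the degree thus grows like $n^{2k^2-k}$, against $n^k$ for the ordinary Grassmannian. For $k=\lfloor n/2\rfloor$ it is $2^{\Theta(n^2)}$, against $2^{\Theta(n)}$. In the latter case, any expression for a stationary point through roots of polynomials of degree $O(n)$ needs $\Omega(n/\log n)$ such polynomials (Corollary~\ref{cor:closed}). We do not obtain an exact formula for $2\le k\le n/2$.

\subsection*{Prior works and contributions}
The reduction theorems of \cite{BikD,DLOT} compute Euclidean distance degrees when a large isometry group brings the data into a small subspace, such as the diagonal matrices. Here the part of $\Sp_{2n}(\RR)$ acting isometrically is only $\mathrm{U}(n)$. Baaijens and Draisma \cite{BD} met this difficulty for the symplectic group, whose Euclidean distance degree they computed up to size $6\times6$. Recent work following \cite{LLY} treats subvarieties of the ordinary Grassmannian \cite{FHR,FRS}. Nearness problems on symplectic manifolds have been studied through Riemannian algorithms \cite{BZ} and Lagrangian duality \cite{XZT}. We know of no earlier result on the growth of $\ED(k,n)$.

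The main work is the lower bound. It starts from the topological interpretation of the Euclidean distance degree by Maxim, Rodriguez, and Wang \cite{MRW}. We do not compute the cohomology group in their theorem. We identify one of its Hodge numbers with the geometric genus of a variety of dimension $2k^2-k$, and we bound that genus by exhibiting square-integrable forms on a degeneration. Several devices are borrowed. Combining a Lefschetz theorem with Lagrange multipliers and Hodge--Deligne polynomials goes back to Danilov and Khovanskii \cite{DK}. Passing from a family of quadrics to the double cover branched along its discriminant is classical \cite{OGrady,Terasoma}. The upper bound is a B\'ezout count for a Lagrange system, in the spirit of \cite{NR}.

\subsection*{Notations and conventions}
Throughout,
\[
m=2k,\qquad d=\tbinom m2=2k^2-k,\qquad s=\tbinom{m+1}2=2k^2+k,\qquad N=2nm.
\]
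Let $W=\CC^m$, $J=J_m$, $\omega(x,y)=x^\tp Jy$, and $G=\Sp(W)$. Thus $\dim G=s$ and $m^2=s+d$. The group $G$ acts on $\End(W)$ by conjugation. We write $\Lambda^*=J^{-1}\Lambda^\tp J$ for the symplectic adjoint, $\Lambda^\hc$ for the conjugate transpose, $\langle X,Y\rangle=\tr(X^\tp Y)$, and $\lvert X\rvert^2=\tr(X^\hc X)$.

All varieties are complex. The geometric genus $p_g$ of an irreducible variety is the dimension of the space of holomorphic forms of top degree on a smooth projective model. For a reducible variety of pure dimension we sum over the components.

The pairs $(X,A)$ with $X$ stationary for $\delta_A$ form an affine bundle over the variety, and the Euclidean distance degree is the degree of its projection to $A$ \cite{DHOST}. So we may take $A$ complex, and for generic $A$ all stationary points are nondegenerate. For standard invariant theory we refer to \cite{PV}.

\section{Lagrange multipliers}\label{sec:lag}

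We first record a monotonicity property. Note that $\ED(0,n)=\ED(n,n)=1$.

\begin{lemma}\label{lem:pascal}
For $1\le k\le n-1$, we have $\ED(k,n)\ge\ED(k,n-1)+\ED(k-1,n-1)$. In particular $\ED(k,n)\ge\binom nk$.
\end{lemma}
\begin{proof}
Split $\RR^{2n}=\RR^{2n-2}\oplus\RR^2$ into symplectic coordinate subspaces. Conjugation by $I\oplus(-I)$ is an isometric involution of the symplectic Grassmannian. Its fixed locus is the disjoint union of $\Gr_{\Sp}(2k,\RR^{2n-2})\times\{-I_2\}$ and $\Gr_{\Sp}(2k-2,\RR^{2n-2})\times\{I_2\}$, and likewise over $\CC$. If $A$ is block diagonal, a point $X$ that is stationary on a fixed component is stationary on the whole variety, by symmetry.

For each component these pairs $(X,A)$ form an irreducible variety. Nondegeneracy of $X$ on the whole symplectic Grassmannian is an open condition on it, and it holds when $A=X$ is real. So for generic block diagonal $A$ all these points are nondegenerate, and they persist when $A$ is perturbed.
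\end{proof}

From now on $k\le n/2$. Put
\[
\widetilde M=\{U\in\CC^{2n\times m}:U^\tp J_{2n}U=J\},\qquad M=\{UJU^\tp:U\in\widetilde M\}.
\]
Let $r_1,\dots,r_{2n}\in W$ be the rows of $U$, and let $G$ act on each of them. Then $\widetilde M\to M$ is a principal $G$-bundle. The map $Y\mapsto-2YJ_{2n}-I$ is a similarity carrying $M$ onto the complex symplectic Grassmannian. Hence $\ED(k,n)$ is the Euclidean distance degree of $M$, and we take $A$ to be skew-symmetric.

Set $x_j=r_j+\ii r_{n+j}$ and $y_j=r_j-\ii r_{n+j}$ for $1\le j\le n$. These are linear coordinates on $\CC^{2n\times m}$, and
\begin{equation}\label{eq:gram}
\sum_{j=1}^n x_jy_j^\tp=U^\tp U-\ii\,U^\tp J_{2n}U.
\end{equation}
The entries of $UJU^\tp$ are the $\omega(r_a,r_b)$. So as $A$ varies, $\langle A,UJU^\tp\rangle$ runs over all linear combinations of the $\omega(x_i,x_j)$, $\omega(x_i,y_j)$, and $\omega(y_i,y_j)$. For $\Lambda\in\End(W)$ define
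\begin{gather*}
Q_{A,\Lambda}(U)=\sum_{j=1}^n\omega(x_j,\Lambda y_j)-\langle A,UJU^\tp\rangle,\qquad
w(\Lambda)=-\tfrac18\tr\bigl((\Lambda-\Lambda^*)^2\bigr)-\ii\tr\Lambda,\\
\Phi_A(U,\Lambda)=Q_{A,\Lambda}(U)-w(\Lambda).
\end{gather*}
The function $\Phi_A$ is $G$-invariant, and $Q_{A,\Lambda}$ is a quadratic form in $N$ variables.

Let $\Gamma_+$ and $\Gamma_-$ be the symmetric and skew-symmetric parts of $J\Lambda$. Let $\beta(S)=\langle S,J^\tp SJ\rangle$, a nondegenerate quadratic form on the space $\mathsf{S}^2(\CC^m)$ of symmetric matrices. Then $\lVert UJU^\tp\rVert^2=\beta(U^\tp U)$ and $w=\frac12\beta(\Gamma_+)-\ii\langle\Gamma_-,J\rangle$. Using \eqref{eq:gram} and completing the square, we obtain
\begin{equation}\label{eq:phi}
\Phi_A=\delta_A(UJU^\tp)-\tfrac12\lVert A\rVert^2-\tfrac12\beta(\Gamma_+-J^\tp U^\tp UJ)-\ii\langle\Gamma_-,U^\tp J_{2n}U-J\rangle.
\end{equation}
Thus $\Gamma_-$ is the multiplier of the constraint, and $\Gamma_+$ removes the quartic term, as in the Hubbard--Stratonovich transformation.

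\begin{lemma}\label{lem:crit}
Let $O\subseteq\End(W)$ be a nonempty $G$-invariant Zariski open set. For generic $A$, the stationary points of $\Phi_A$ form exactly $\ED(k,n)$ orbits of $G$. The Hessian of $\Phi_A$ is nondegenerate transversally to them, and all of them have $\Lambda\in O$.
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, stationarity in $\Lambda$ means that $U\in\widetilde M$ and $\Gamma_+=J^\tp U^\tp UJ$. Stationarity in $U$ is then the Lagrange condition for $\delta_A(UJU^\tp)$ on $\widetilde M$. The constraint map is a submersion along $\widetilde M$, so $\Gamma_-$ is unique. This proves the first two assertions. It also shows that the variety of stationary triples $(A,U,\Lambda)$ is irreducible, and that its quotient by $G$ is generically finite over the space of $A$. For the last assertion it therefore suffices to show that every $\Lambda$ occurs in a stationary triple.

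As $n\ge m$, we can choose $U$ with $\sum x_jy_j^\tp=J^\tp\Gamma_+J-\ii J$. Then $\partial_\Lambda\Phi_A=0$ at $(U,\Lambda)$ for all $A$. By invariance, $\partial_U\Phi_0$ vanishes on the tangent space of $G\cdot U$. This space is the kernel of the derivative of $U\mapsto UJU^\tp$, since $U$ has rank $m$. Hence some $A$ gives $\partial_U\Phi_A=0$.
\end{proof}

We next describe the action of $G$ on the multipliers. Consider the invariant polynomial
\[
h(\Lambda)=\det\bigl(\ad_\Lambda\ad_{\Lambda^*}+\ad_{\Lambda^*}\ad_\Lambda:\mathfrak{sl}(W)\to\mathfrak{sl}(W)\bigr).
\]
A pair of matrices is \emph{irreducible} if it has no common invariant subspace other than $0$ and $W$. Irreducible pairs are the stable points for simultaneous conjugation, and $\operatorname{PGL}(W)$ acts on them freely and properly \cite{King}.

\begin{lemma}\label{lem:action}
Let $k\ge2$.
\begin{enumerate}[\upshape(i)]
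\item\label{it:free} The polynomial $h$ is nonzero, and $(\Lambda,\Lambda^*)$ is irreducible whenever $h(\Lambda)\ne0$. The set $\{h\ne0\}$ consists of closed orbits, and it is a principal $G/\{\pm1\}$-bundle over a smooth unirational affine variety $\mathcal Q$ of dimension $d$.
\item\label{it:mod} Every proper closed $G$-invariant subset of $\End(W)$ is a finite disjoint union of invariant locally closed subsets having geometric quotients of dimension less than $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\End(W)=\mathfrak g\oplus\mathfrak m$, where $\mathfrak g=\{\xi^*=-\xi\}$ is the Lie algebra of $G$ and $\mathfrak m=\{\xi^*=\xi\}\cong\bigwedge^2W$.

(i) If $\Lambda$ and $\Lambda^*$ lie in a proper parabolic subalgebra $\mathfrak p$, the operator defining $h$ maps $\mathfrak p\cap\mathfrak{sl}(W)$ into the smaller space $[\mathfrak p,\mathfrak p]$. So $h(\Lambda)=0$.

For generic $\Lambda$, only scalars commute with both $\Lambda$ and $\Lambda^*$. Indeed, we may take $\Lambda-\Lambda^*$ diagonal with distinct entries. The entry $(a,b)$ of a generic element of $\mathfrak m$ is nonzero unless $\lvert a-b\rvert=k$, and these entries form a connected graph as $k\ge2$. Now the real form $\{\Lambda^*=\Lambda^\hc\}$ is Zariski dense in $\End(W)$. On it the operator defining $h$ is positive semidefinite, and its kernel is the common centralizer of $\Lambda$ and $\Lambda^*$ in $\mathfrak{sl}(W)$. So $h\ne0$. The remaining claims follow because $G/\{\pm1\}$ is a closed subgroup of $\operatorname{PGL}(W)$ and hence acts freely and properly on $\{h\ne0\}$.

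(ii) By Rosenlicht's theorem it suffices to show that every invariant irreducible $Z$ with $\dim Z<m^2$ satisfies $\dim Z-s+q<d$, where $q$ is the dimension of a generic stabilizer on $Z$. This is clear if $q=0$. Otherwise $\dim Z+q\le\dim\mathcal I$, where
\[
\mathcal I=\{(\xi,\Lambda):0\ne\xi\in\mathfrak g,\;[\xi,\Lambda]=0\},
\]
and we must show that $\dim\mathcal I<s+d$.

Let $\xi$ have eigenvalues $\pm\xi_1,\dots,\pm\xi_k$. Let $\ell$ be the number of distinct nonzero $\xi_i^2$, let $z$ be the dimension of the centralizer of $\xi$ in $\mathfrak g$, and let $r$ be the rank of $\ad_\xi$ on $\mathfrak m$. Only finitely many orbits have given eigenvalues, so the $\xi$ with given $(\ell,z,r)$ form a set of dimension at most $\ell+s-z$. The part of $\mathcal I$ over this set has dimension at most $\ell+s+d-r$.

It remains to see that $r>\ell$. If $\ell=0$, this holds because $\mathfrak m$ is a faithful $\mathfrak g$-module. If $\ell\ge1$, at least $2(k-1)$ of the eigenvalues $\pm\xi_i\pm\xi_j$, $i<j$, of $\ad_\xi$ on $\mathfrak m$ are nonzero. This exceeds $\ell$ unless $k=\ell=2$, and in that case all four are nonzero.
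\end{proof}

\section{Euclidean distance degree of the Grassmannian of symplectic planes}\label{sec:one}

\begin{theorem}\label{thm:one}
For $n\ge2$, we have $\ED(1,n)=n^2$.
\end{theorem}
\begin{proof}
Let $A$ be generic. By Lemma~\ref{lem:crit} we may assume that $\Lambda$ has distinct eigenvalues, and so restrict $\Phi_A$ to the slice $\Lambda=\diag(\lambda_1,\lambda_2)$, $\lambda_1\ne\lambda_2$. Let $a,b\in\CC^{2n}$ list the first and the second coordinates of $x_1,\dots,x_n,y_1,\dots,y_n$. Then
\[
\Phi_A=a^\tp Tb-w,\qquad T=\begin{bmatrix}0&\lambda_2I\\-\lambda_1I&0\end{bmatrix}-A',\qquad w=-\tfrac14(\lambda_1-\lambda_2)^2-\ii(\lambda_1+\lambda_2),
\]
with $A'$ generic skew-symmetric. Since $T(\lambda_1,\lambda_2)^\tp=-T(\lambda_2,\lambda_1)$, the polynomial $f=\det T$ is symmetric. It has bidegree $(n,n)$.

We claim that away from the diagonal, $T$ has corank at most one and the curve $f=0$ is smooth. There $T+T^\tp$ is nondegenerate, and $\ker T$ is isotropic for it. Isotropic planes depend on $4n-7$ parameters, and requiring $T$ to kill a given one imposes $4n-3$ conditions on $A'$. So corank at least two occurs in codimension at least four in the variables $(A',\lambda)$, and it does not occur for generic $A'$. At a point of corank one, the left and right kernel vectors $a,b$ are not parallel, since $T+T^\tp$ is invertible. The derivative of $f$ in a direction $\dot A'$ is a nonzero multiple of $a^\tp\dot A'b$, so it is not identically zero. Generic smoothness gives the claim.

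Near a point of the curve, row and column operations bring $\Phi_A$ to the form $a_1b_1f-w+\sum_{j>1}a_jb_j$. As $dw\ne0$, a stationary point has $a_1b_1\ne0$, and $a_1b_1$ is a Lagrange multiplier for $w$ on the curve. Hence the stationary orbits correspond to the off-diagonal stationary points of $w$ on $f=0$, up to interchanging $\lambda_1$ and $\lambda_2$. These are nondegenerate by Lemma~\ref{lem:crit}. In other words, they are transversal intersections of $f=0$ with $g=0$, where
\[
g=\frac{\partial_1f\,\partial_2w-\partial_2f\,\partial_1w}{\lambda_1-\lambda_2}
=\frac{\partial_1f+\partial_2f}2-\ii\,\frac{\partial_1f-\partial_2f}{\lambda_1-\lambda_2}.
\]

Regard $f$ and $g$ as forms of bidegree $(n,n)$ on $\mathbb P^1\times\mathbb P^1$. Having no common zero on the diagonal or at infinity is an open condition, so we may check it for $A'=\begin{bsmallmatrix}0&D\\-D&0\end{bsmallmatrix}$ with $D$ diagonal with distinct entries. Up to sign, $f=\chi(\lambda_1)\chi(\lambda_2)$, where $\chi$ is monic of degree $n$ with simple roots. At a zero $(\lambda,\lambda)$ of $f$ we have $g=\ii\chi'(\lambda)^2\ne0$. The coefficients of $\lambda_1^n$ in $f$ and $g$ are $\chi(\lambda_2)$ and $\frac12\chi'(\lambda_2)$, which have no common zero in $\mathbb P^1$. So for generic $A$ all $2n^2$ intersection points are finite and off the diagonal, and they give $n^2$ orbits.
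\end{proof}

\section{Upper bound for the Euclidean distance degree}\label{sec:upper}

From here on $2\le k\le n/2$.

\begin{theorem}\label{thm:upper}
We have $\ED(k,n)\le d\,2^{d-1}\binom{N+d-1}{d}\le(26n/k)^d$.
\end{theorem}
\begin{proof}
Let $A$ be generic. By Lemmas~\ref{lem:crit} and~\ref{lem:action}, the multipliers of the stationary points lie in finitely many closed orbits of codimension $d$ with stabilizer $\{\pm1\}$. A generic affine subspace $\mathcal A\subseteq\End(W)$ of dimension $d$ meets each of these orbits transversally in a nonempty finite set. Near such an intersection point, invariance shows that a stationary point of $\Phi_A$ restricted to $\CC^N\times\mathcal A$ is a stationary point of $\Phi_A$. So every stationary orbit contributes a pair $(\pm U,\Lambda)$ of isolated stationary points of the restriction, with $U\ne0$.

Write $U=\pm\sqrt\sigma\,V$ with $V$ in a generic affine hyperplane, and let $\lambda_1,\dots,\lambda_d$ be coordinates on $\mathcal A$. We obtain at least $\ED(k,n)$ isolated solutions $(V,\lambda,\sigma)\in\CC^{N-1}\times\CC^d\times\CC$ of
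\[
(\nabla Q_{A,\Lambda})(V)=0,\qquad \sigma\,\partial_{\lambda_j}Q_{A,\Lambda}(V)=\partial_{\lambda_j}w\quad(1\le j\le d).
\]
There are $N$ equations of multidegree $(1,1,0)$ and $d$ of multidegree $(2,1,1)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of isolated solutions is at most the coefficient of $a^{N-1}b^dc$ in $(a+b)^N(2a+b+c)^d$. This gives the first inequality. The second follows from $d\,2^{d-1}\le3^d$, from $\binom{N+d}d\le(e(N+d)/d)^d$, and from
\[
\frac{N+d}{d}=\frac{4n}{2k-1}+1\le\frac{19n}{6k}.\qedhere
\]
\end{proof}

\section{Euclidean distance degree and geometric genus}\label{sec:genus}

Let $\Delta_A(\Lambda)$ be the determinant of the quadratic form $Q_{A,\Lambda}$. It is $G$-invariant, so it defines a double cover
\[
X_A=\{z^2=\Delta_A\}\subseteq\mathcal Q\times\CC
\]
of dimension $d$.

\begin{lemma}\label{lem:squarefree}
For generic $A$, the polynomial $\Delta_A$ is nonconstant and squarefree. In particular $X_A$ is irreducible.
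\end{lemma}
\begin{proof}
Regard $\Delta$ as a homogeneous polynomial in $(A,\Lambda)$. For the diagonal data $\langle A,UJU^\tp\rangle=\sum b_j\omega(x_j,y_j)$, it is a nonzero multiple of $\prod_j\det(\Lambda-b_jI)^2$. So it suffices to show that $\Delta$ is squarefree.

The group $\GL_n(\CC)$ acts on $(x_1,\dots,x_n)$ and dually on $(y_1,\dots,y_n)$, and the induced action on $A$ preserves $\Delta$. Being connected, the group preserves each irreducible factor up to a scalar. It contains the permutations of the $b_j$, so on diagonal data each irreducible factor restricts to a multiple of a positive power of $\prod_j\det(\Lambda-b_jI)$. Hence $\Delta$ is either squarefree or a square.

Take $\Lambda$ generic, with three of its eigenvalues $b_1,b_2,b_3$, and take $b_4,\dots,b_n$ outside its spectrum. For $j\le3$, let $\hat y_j$ and $\hat x_j$ be eigenvectors of $\Lambda$ and $\Lambda^*$ for $b_j$. By genericity, $\omega(\hat x_i,\hat x_j)$ and $\omega(\hat y_i,\hat y_j)$ are nonzero for $i\ne j$. The quadratic form for these diagonal data has a six-dimensional kernel, given by $x_j\in\CC\hat x_j$ and $y_j\in\CC\hat y_j$ for $j\le3$. Perturb the data by
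\[
\sum_{i<j\le3}\bigl(\sigma\,\omega(x_i,x_j)+\tau\,\omega(y_i,y_j)\bigr).
\]
On the kernel, this is $\sigma$ times a nondegenerate ternary form plus $\tau$ times another, in separate variables. So the lowest-degree term of $\Delta$ in $(\sigma,\tau)$ is a nonzero multiple of $\sigma^3\tau^3$, and $\Delta$ is not a square.
\end{proof}

We recall some mixed Hodge theory \cite{Deligne,Saito}. The Hodge--Deligne polynomial
\[
E(Z)=\sum_{i,a,b}(-1)^i\,h^{a,b}\bigl(H^i_c(Z)\bigr)\,\mathsf u^a\mathsf v^b
\]
is additive over locally closed decompositions. Put $\LL=\mathsf{uv}$, and let $E_d(Z)$ be the sum of the terms with $a-b=d$. Then $E_d(Z)=0$ if $\dim Z<d$, and $E_d(Z)=(-1)^dp_g(Z)\mathsf u^d$ if $Z$ is irreducible of dimension $d$.

Call $Z$ \emph{Hodge--Tate} if $h^{a,b}(H^i_c(Z))=0$ whenever $a\ne b$. Homogeneous spaces of linear algebraic groups are Hodge--Tate, and so are all level sets of quadratic forms. For a principal bundle under a connected linear group, $E$ of the total space is the product of $E$ of the group and $E$ of the base. We also need the following fact:
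\begin{equation}\label{eq:level}
\text{if $\pi:Z\to S$ has Hodge--Tate fibers and $\dim S<d$, then $E_d(Z)=0$.}
\end{equation}
To see this, stratify $S$ so that the $R^i\pi_!\QQ$ are admissible variations of mixed Hodge structure. Their weight-graded pieces are polarizable, integral, and of type $(a,a)$, so they have finite monodromy. Thus $E(Z)$ is a signed sum of Hodge polynomials of Tate twists of summands of $H^*_c(S')$, for finite covers $S'$ of the strata. These have no terms with $a-b=d$.

\begin{proposition}\label{prop:hodge}
For generic $A$, we have $\ED(k,n)\ge2p_g(X_A)$.
\end{proposition}
\begin{proof}
By \cite[Theorem~3.1]{MRW}, a smooth closed subvariety of an affine space is obtained up to homotopy from a generic level set of a generic linear function by attaching one cell for each stationary point of that function. As in \cite[Theorem~3.8]{MRW}, we apply this to the graph of $\lVert Y\rVert^2-\beta(S)$ over $P=M\times\mathsf S^2(\CC^m)$. A translation in $S$ removes the linear term in $S$. We find that for generic $A$ and $c$, the smooth hypersurface
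\[
F=\{(Y,S)\in P:\delta_A(Y)-\tfrac12\lVert A\rVert^2-\tfrac12\beta(S)=c\}
\]
satisfies $\dim H^*(P,F)=\ED(k,n)$. Since $P$ is smooth and Hodge--Tate, the exact sequence of the pair and Poincar\'e duality give
\begin{equation}\label{eq:offdiag}
\sum_i\sum_{a\ne b}h^{a,b}\bigl(H_c^i(F)\bigr)\le\ED(k,n).
\end{equation}

We compute $E_d$ of $Z=\Phi_A^{-1}(c)$ in two ways. First project to $(U,\Gamma_+)$ and use \eqref{eq:phi}. Over $U\notin\widetilde M$, the variety $Z$ is a bundle of affine hyperplanes in the variable $\Gamma_-$. This part contributes a polynomial in $\LL$, because $\widetilde M$ is homogeneous. The part with $U\in\widetilde M$ is isomorphic to $(\widetilde M\times_MF)\times\CC^d$. Hence
\begin{equation}\label{eq:first}
E_d(Z)=\LL^dE(G)E_d(F).
\end{equation}

Next project to $\Lambda$. The fibers are the quadrics $Q_{A,\Lambda}=w(\Lambda)+c$. Let $O=\{h\,\Delta_A\,(w+c)\ne0\}$. By Lemma~\ref{lem:action}\eqref{it:mod}, the part of $Z$ over the complement of $O$ is a union of pieces that map to varieties of dimension less than $d$, with fibers $G\times_{G_\Lambda}\{Q_{A,\Lambda}=w(\Lambda)+c\}$. Such a fiber is a finite quotient of a quadric bundle over $G/G_\Lambda^\circ$ with connected structure group, so it is Hodge--Tate. By \eqref{eq:level}, this part contributes nothing to $E_d(Z)$.

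Over $O$, the fibers are smooth affine quadrics in an even number $N$ of variables. Their compactly supported cohomology is $\QQ(1-N)$ in degree $2N-2$ and $\QQ(1-N/2)$ in degree $N-1$. The orthogonal group acts on the latter by the determinant, so its monodromy is the sign character of the double cover $\widetilde O=\{z^2=\Delta_A\}$ of $O$. Therefore
\[
E(Z|_O)=\LL^{N-1}E(O)-\LL^{N/2-1}\bigl(E(\widetilde O)-E(O)\bigr).
\]
Now $O$ and $\widetilde O$ are principal $G/\{\pm1\}$-bundles over dense open subsets of $\mathcal Q$ and $X_A$. Also $E(G/\{\pm1\})=E(G)$ and $p_g(\mathcal Q)=0$. So
\[
E_d(Z)=\pm\LL^{N/2-1}E(G)\,p_g(X_A)\,\mathsf u^d.
\]
Comparison with \eqref{eq:first} shows that the Hodge numbers of $H_c^*(F)$ with $a-b=d$ sum to at least $p_g(X_A)$. By conjugation the same holds for $a-b=-d$, and \eqref{eq:offdiag} completes the proof.
\end{proof}

We now specialize $A$ so that $\Delta_A$ becomes a square. Let $n=2p$ be even. Put $(u_j,v_j)=(y_j,x_j)$ for $j\le p$ and $(u_j,v_j)=(x_j,-y_j)$ for $j>p$. Let $u=\begin{bsmallmatrix}u'\\u''\end{bsmallmatrix}\in\CC^{n\times m}$ be the matrix with rows $u_j$, split into two blocks of $p$ rows. For $B\in\CC^{n\times n}$ define
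\[
T_{B,\Lambda}u=Bu-\begin{bmatrix}u'\Lambda^\tp\\u''(\Lambda^*)^\tp\end{bmatrix},\qquad \theta_B(\Lambda)=\theta(B,\Lambda)=\det T_{B,\Lambda}.
\]
Define $A_B$ by $\langle A_B,UJU^\tp\rangle=\sum B_{ij}\,\omega(v_i,u_j)$. Then $Q_{A_B,\Lambda}=-\sum_j\omega\bigl(v_j,(T_{B,\Lambda}u)_j\bigr)$ is bilinear in $u$ and $v$. After rescaling $\Delta$ by a constant, we have
\[
\Delta_{A_B}=\theta_B^2.
\]

\begin{lemma}\label{lem:theta}
The polynomial $\theta$ is irreducible. If $p>m$, then at a generic point of $\{\theta=0\}$ the kernel of $T_{B,\Lambda}$ is spanned by one matrix $u$, which has rank $m$.
\end{lemma}
\begin{proof}
The polynomial $\theta$ is homogeneous and invariant under conjugation of $B$ by $\GL_p\times\GL_p$. For diagonal $B$ it equals $\prod_j\det(b_jI-\Lambda)$. As in Lemma~\ref{lem:squarefree}, if $\theta$ were reducible, one of its factors would restrict to the product over $j\le p$. At $\Lambda=0$ this factor divides $\det(B)^m$, so it is a multiple of a power of $\det B$. It therefore cannot restrict to $(b_1\cdots b_p)^m$. Thus $\theta$ is irreducible. In particular $d\theta\ne0$ at a generic point of $\{\theta=0\}$, so the corank there is one.

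Suppose that $T_{B,\Lambda}u=0$ with $0<r=\operatorname{rank}u<m$. Let $R,R',R''\subseteq W$ be the row spaces of $u,u',u''$, and let $j',j''$ be the codimensions of $R',R''$ in $R$. Then $\Lambda R'\subseteq R$ and $\Lambda^*R''\subseteq R$. If $j'=j''=0$, then $h(\Lambda)=0$, which fails at a generic point of $\{\theta=0\}$. Otherwise, choose $R,R',R'',\Lambda,u,B$ in this order. The triples $(B,\Lambda,u)$ then form a set of dimension at most
\begin{multline*}
r(m-r)+j'(r-j')+j''(r-j'')+\bigl[m^2-(r-j')(m-r)\bigr]+p(2r-j'-j'')+(n^2-nr)\\
\le n^2+m^2-(p-m)(j'+j'')\le n^2+m^2-1.
\end{multline*}
Since $u$ can be rescaled, the corresponding pairs $(B,\Lambda)$ have codimension at least two.
\end{proof}

It follows that for generic $B$, the polynomial $\theta_B$ is squarefree and has no common factor with $h$. So $H_B=\{\theta_B=0\}\subseteq\mathcal Q$ is reduced of pure dimension $d-1$.

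\begin{proposition}\label{prop:degen}
For $n$ even and generic $A$ and $B$, we have $p_g(X_A)\ge p_g(H_B)$.
\end{proposition}
\begin{proof}
Consider the family $z^2=\Delta_{A_B+\tau A}$ over the $\tau$-line. Its generic fiber has geometric genus $p_g(X_A)$. Its fiber at $\tau=0$ consists of two copies $z=\pm\theta_B$ of $\mathcal Q$, meeting along $H_B$.

Let $H$ be a component of $H_B$. Near a general point of $H$, the Morse lemma with parameters gives $\Delta=y^2+\varphi(y',\tau)$ in local coordinates $(y,y',\tau)$, with $\varphi(y',0)=0$. By Lemma~\ref{lem:squarefree}, $\varphi\not\equiv0$. So at a general point of $H$ the family is locally $z^2-y^2=\tau^a$, for some $a=a(H)\ge1$. Repeatedly blowing up the singular locus inserts a chain of $a-1$ divisors between the two copies of $\mathcal Q$. The two ends of the chain are globally distinguished, so monodromy along $H$ does not permute its members. Each member is therefore birational to $H\times\mathbb P^1$, and each of the $a$ consecutive intersections is birational to $H$.

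Compactify and resolve without altering the generic points of these intersections. We get a projective family $\pi:\mathcal X\to\CC$ with $\mathcal X$ smooth, whose fiber $\mathcal X_0$ has simple normal crossing support. Let $D\subseteq\mathcal X_0$ be the reduced union of the two copies of $\mathcal Q$ and all the chains. Let $D^{0}$ be the disjoint union of its components and $D^{1}$ that of their pairwise intersections.

The sheaf $\mathcal O_{D^0}/\mathcal O_D$ embeds in $\mathcal O_{D^1}$, with cokernel supported in dimension at most $d-2$. The two unirational components have $h^{d-1}(\mathcal O)=0$. Hence
\[
h^d(\mathcal O_D)\ge h^{d-1}(\mathcal O_{D^1})-h^{d-1}(\mathcal O_{D^0})\ge\sum_H\bigl(a(H)-(a(H)-1)\bigr)p_g(H)=p_g(H_B).
\]
Since $\dim\mathcal X_0=d$, we have $h^d(\mathcal O_D)\le h^d(\mathcal O_{\mathcal X_0})=h^0(K_{\mathcal X}|_{\mathcal X_0})$. Finally, $R^1\pi_*K_{\mathcal X}$ is torsion-free by \cite[Theorem~2.1]{Kollar}. So the last number is the rank of $\pi_*K_{\mathcal X}$, which is $p_g(X_A)$.
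\end{proof}

\section{Lower bound for the Euclidean distance degree}\label{sec:lower}

It remains to construct holomorphic forms on a smooth projective model of $H_B$. We avoid resolving its singularities by proving that the forms are square-integrable on average over $B$. Only finiteness matters here, so the constants $C$ below may depend on $k$ and $n$.

Sending $\Lambda$ to its graph identifies $\End(W)$ with the big cell of $\Gr(m,W\oplus W)$. The Pl\"ucker vector $\mathbf p(\Lambda)$ lists the minors of $\Lambda$ of all sizes, and
\[
\nu(\Lambda)\coloneqq\lvert\mathbf p(\Lambda)\rvert^2=\det(I+\Lambda^\hc\Lambda)=\nu(\Lambda^*).
\]
The unitarily invariant measure on this Grassmannian is $d\mu=\nu^{-2m}d\Lambda$. For $\gamma\in\SL(W)$, write $\gamma\cdot\Lambda=\gamma\Lambda\gamma^{-1}$, so that $\mathbf p(\gamma\cdot\Lambda)=\gamma\,\mathbf p(\Lambda)$.

Let $R_t=H^0(\Gr(m,2m),\mathcal O(t))$ be the span of the products of $t$ minors. For $g\in R_t$, the ratio $\lvert g\rvert^2/\nu^t$ is bounded. The pole order of a polynomial along the complement of the big cell equals its degree on a generic line whose direction has rank one. We call this its \emph{order}, so that $R_t$ consists of the polynomials of order at most $t$. For generic $B$, the order of $\theta_B$ is at least $n$, as diagonal $B$ show. Moreover $h\in R_{8m}$, because
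\[
h=\det\begin{bmatrix}0&\ad_\Lambda&\ad_{\Lambda^*}\\ \ad_{\Lambda^*}&-I&0\\ \ad_\Lambda&0&-I\end{bmatrix}
\]
and $\ad_\xi$ has rank at most $2m$ when $\xi$ has rank one. Define
\begin{gather*}
\Psi(\gamma,\Lambda)=\nu(\gamma\cdot\Lambda)\,\nu(\gamma\cdot\Lambda^*),\qquad \psi(\gamma,\Lambda)=\frac{\Psi(\gamma,\Lambda)}{\nu(\Lambda)^2},\qquad \eta=\frac{\lvert h\rvert^2}{\nu^{8m+1}},\\
\mathcal K=\{\Lambda:\psi(\gamma,\Lambda)\ge\tfrac12\text{ for all }\gamma\in\SL(W)\}.
\end{gather*}

\begin{lemma}\label{lem:domain}
There is a neighborhood $\Omega$ of $1$ in $G$ such that every closed $G$-orbit contains a point $\Lambda$ with $\Omega\cdot\Lambda\subseteq\mathcal K$.
\end{lemma}
\begin{proof}
As $\nu$ is proper, we can choose $\Lambda$ minimizing $\nu$ on the orbit. The function
\[
\gamma\mapsto\Psi(\gamma,\Lambda)=\bigl\lvert\gamma\bigl(\mathbf p(\Lambda)\otimes\mathbf p(\Lambda^*)\bigr)\bigr\rvert^2
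\]
equals $\nu(\gamma\cdot\Lambda)^2$ on $G$, so its derivative at $1$ vanishes on $\mathfrak g$. It is invariant under $\gamma\mapsto(\gamma^*)^{-1}$, so the derivative also vanishes on $\mathfrak m\cap\mathfrak{sl}(W)$. By the Kempf--Ness theorem \cite{KN}, a stationary point of the norm on an orbit is a global minimum. Thus $\Psi(\gamma,\Lambda)\ge\nu(\Lambda)^2$ for all $\gamma\in\SL(W)$.

Choose $\Omega$ so that $\nu(\gamma_0\cdot\Lambda')^2\le2\nu(\Lambda')^2$ for all $\gamma_0\in\Omega$ and all $\Lambda'$. Since $\Psi(\gamma,\gamma_0\cdot\Lambda)=\Psi(\gamma\gamma_0,\Lambda)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:finite}
If $p\ge k+1$, then
\[
\int_{\SL(W)}\int_{\mathcal K}\eta(\Lambda)\,\psi(\gamma,\Lambda)^{-p}\,d\mu(\Lambda)\,d\gamma<\infty.
\]
\end{lemma}
\begin{proof}
We first show that for some $\varepsilon>0$,
\begin{equation}\label{eq:loj}
\eta(\Lambda)/\psi(\gamma,\Lambda)\le C\lvert\gamma\rvert^{-\varepsilon}\qquad(\Lambda\in\mathcal K,\ \gamma\in\SL(W)).
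\end{equation}
Fix $c>0$. On $\mathcal K\cap\{\eta<c\}$ the ratio is at most $2c$. The set $\{\eta\ge c\}$ is compact because $\eta\le C/\nu$, and on it $(\Lambda,\Lambda^*)$ is a stable pair. So $\gamma\cdot(\Lambda,\Lambda^*)$ leaves every compact set as $\gamma\to\infty$, uniformly on $\{\eta\ge c\}$, and hence $\psi\to\infty$ uniformly there. It follows that the bounded function
\[
r\mapsto\sup\{\eta(\Lambda)/\psi(\gamma,\Lambda):\Lambda\in\mathcal K,\ \lvert\gamma\rvert\ge r\}
\]
tends to zero. Being semialgebraic, it is $O(r^{-\varepsilon})$ for some $\varepsilon>0$. This proves \eqref{eq:loj}.

On $\mathcal K$ we therefore have $\eta\psi^{-p}\le C\lvert\gamma\rvert^{-\varepsilon}\psi^{-m/2}$. The map $\Lambda\mapsto\Lambda^*$ preserves $\mu$, so the Cauchy--Schwarz inequality gives
\[
\int\psi^{-m/2}\,d\mu\le\Xi(\gamma)\coloneqq\int\Bigl(\frac{\nu(\gamma\cdot\Lambda)}{\nu(\Lambda)}\Bigr)^{-m}d\mu(\Lambda).
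\]
It remains to show that $\int\lvert\gamma\rvert^{-\varepsilon}\,\Xi(\gamma)\,d\gamma<\infty$.

Let $\mathsf a:\SL_{2m}(\CC)\to\RR^{2m}$ be the logarithm of the diagonal part in the Iwasawa (QR) decomposition, and let $\rho=(2m-1,2m-3,\dots,1-2m)$. For real $\zeta$, the spherical function
\[
\varphi_\zeta(g)=\int_{\operatorname{SU}(2m)}e^{\langle\zeta-\rho,\,\mathsf a(gq)\rangle}\,dq
\]
satisfies Harish-Chandra's estimate \cite[Proposition~7.15]{Knapp}
\[
\varphi_\zeta(\exp\diag x)\le C(1+\lvert x\rvert)^C\,e^{\langle\zeta^+-\rho,\,x\rangle}\qquad(x_1\ge\dots\ge x_{2m}),
\]
where $\zeta^+$ is the decreasing rearrangement of $\zeta$. The squared Pl\"ucker norm of the first $m$ columns of $g$ is $\exp\bigl(2\mathsf a_1(g)+\dots+2\mathsf a_m(g)\bigr)$. Hence $\Xi(\gamma)$ is a constant multiple of $\varphi_\zeta(\gamma\oplus\gamma)$, with
\[
\zeta=\rho-(m,\dots,m,-m,\dots,-m)=(m-1,m-3,\dots,1-m,\;m-1,m-3,\dots,1-m).
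\]

Let $\gamma$ have singular values $e^{\lambda_1}\ge\dots\ge e^{\lambda_m}$, and put $\kappa=\sum_{i<j}(\lambda_i-\lambda_j)$. For $x=(\lambda_1,\lambda_1,\dots,\lambda_m,\lambda_m)$ we have $\langle\zeta^+,x\rangle=2\kappa$ and $\langle\rho,x\rangle=4\kappa$. So $\Xi(\gamma)\le C(1+\lvert\lambda\rvert)^Ce^{-2\kappa}$. In singular value coordinates, the Haar density of $\SL(W)$ is $\prod_{i<j}\sinh^2(\lambda_i-\lambda_j)\le e^{2\kappa}$. The integral is thus at most $C\int(1+\lvert\lambda\rvert)^Ce^{-\varepsilon\lambda_1}d\lambda$, taken over decreasing $\lambda$ with sum zero. This is finite.
\end{proof}

For a holomorphic map $f$, we write $\boldsymbol\delta(f)\,dx$ for the Leray measure on the part of $\{f=0\}$ where $f$ is a submersion. For scalar $f$, it is the squared modulus of the residue of $dx/f$, up to a constant.

\begin{lemma}\label{lem:average}
If $n=2p$ and $p>m$, then for generic $\Lambda$,
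\[
\int e^{-\lvert B\rvert^2}\,\boldsymbol\delta\bigl(\theta(B,\Lambda)\bigr)\,dB\le C\int_{\SL(W)}\Psi(\gamma,\Lambda)^{-p}\,d\gamma,
\]
with $C$ independent of $\Lambda$.
\end{lemma}
\begin{proof}
Write $T=T_{B,\Lambda}$. By Lemma~\ref{lem:theta}, we may discard the $B$ for which $\ker T$ is not spanned by a single matrix $u$ of rank $m$. Under $B\mapsto(B,[u])$, the measure $\boldsymbol\delta(\det T)\,dB$ becomes $\boldsymbol\delta(Tu)\,dB\,d[u]$, where $d[u]$ is Lebesgue measure in a standard affine chart of $\mathbb P(\CC^{n\times m})$. Indeed, after permuting coordinates we may write $T=\begin{bsmallmatrix}T_0&b\\c&a\end{bsmallmatrix}$ with $T_0$ invertible, and $u=(u_0,1)$. Both measures then equal $\lvert\det T_0\rvert^{-2}\,\boldsymbol\delta(a-cT_0^{-1}b)\,dB$.

For fixed $u$, the rows of $Bu$ are independent Gaussian vectors. Integrating over $B$ first, we bound the left-hand side by
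\[
C\int F(u)\,\frac{d[u]}{\det(u^\hc u)^n},\qquad F(u)=\exp\bigl(-\tr(v(u^\hc u)^{-1}v^\hc)\bigr),\qquad v=\begin{bmatrix}u'\Lambda^\tp\\u''(\Lambda^*)^\tp\end{bmatrix}.
\]
The measure $\det(u^\hc u)^{-n}d[u]$ is invariant under $u\mapsto u\gamma^\tp$ for $\gamma\in\SL(W)$. Consider the set of $\gamma$ for which $u\gamma^\tp$ has condition number at most $2$. By the polar decomposition of $u$, its Haar volume is positive and independent of $u$. Insert the integral over this set and substitute $z=u\gamma^\tp$. Since $F$ is invariant under scaling, we get the bound
\[
C\int_{\SL(W)}\int_{\mathcal S}F(z\gamma^{-\tp})\,dz\,d\gamma,
\]
where $\mathcal S$ is the set of $z\in\CC^{n\times m}$ with all singular values in $[1,4]$. On $\mathcal S$,
\[
F(z\gamma^{-\tp})\le C\exp\Bigl(-\tfrac1{16}\bigl(\lvert z\rvert^2+\lvert z'(\gamma\cdot\Lambda)^\tp\rvert^2+\lvert z''(\gamma\cdot\Lambda^*)^\tp\rvert^2\bigr)\Bigr).
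\]
The integral of this Gaussian over all $z$ is $C\,\nu(\gamma\cdot\Lambda)^{-p}\,\nu(\gamma\cdot\Lambda^*)^{-p}$.
\end{proof}

\begin{proposition}\label{prop:forms}
Let $n$ be even and $t=n-20k-1\ge0$. Then $p_g(H_B)\ge\dim R_t^G$ for almost every $B$.
\end{proposition}
\begin{proof}
The hypothesis gives $p=n/2>m$, so the preceding lemmas apply. Let $g\in R_t^G$. The residue of $gh\,d\Lambda/\theta_B$ is a $G$-invariant form of top degree on $\{\theta_B=0\}$. Contract it with the vector fields of a basis of $\mathfrak g$. The result descends to a rational form $\alpha_g$ of top degree on $H_B$.

If $\alpha_g=0$, then $\theta_B$ divides $gh$. The order of $gh$ is at most $t+8m<n$, so $g=0$. Thus $g\mapsto\alpha_g$ is injective. A rational form of top degree is holomorphic on a smooth projective model if and only if it is square-integrable. So it suffices to show that $\int_{H_B}\lvert\alpha_g\rvert^2<\infty$ for almost every $B$, for each $g$ in a basis of $R_t^G$.

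By Lemmas~\ref{lem:action}\eqref{it:free} and~\ref{lem:domain}, every orbit in $\{h\ne0\}$ meets $\mathcal K$ in a set whose Haar volume is at least a fixed positive constant. Integration along the orbits gives
\[
\int_{H_B}\lvert\alpha_g\rvert^2\le C\int_{\mathcal K}\lvert gh\rvert^2\,\boldsymbol\delta(\theta_B)\,d\Lambda.
\]
Since $t+8m+1=n-2m$, we have $\lvert gh\rvert^2\le C\eta\,\nu^{n-2m}$. Also $\Psi^{-p}=\psi^{-p}\nu^{-n}$. Fubini's theorem on the hypersurface $\{\theta=0\}$ and Lemma~\ref{lem:average} now yield
\[
\int e^{-\lvert B\rvert^2}\Bigl(\int_{H_B}\lvert\alpha_g\rvert^2\Bigr)dB
\le C\int_{\mathcal K}\int_{\SL(W)}\lvert gh\rvert^2\,\Psi^{-p}\,d\gamma\,d\Lambda
\le C\int_{\mathcal K}\int_{\SL(W)}\eta\,\psi^{-p}\,d\gamma\,d\mu.
\]
This is finite by Lemma~\ref{lem:finite}.
\end{proof}

\begin{lemma}\label{lem:count}
For $t\ge0$, we have $\dim R_t^G\ge(t/16k)^d$.
\end{lemma}
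\begin{proof}
By the Cauchy decomposition, $R_t=\bigoplus_\lambda\End(V_\lambda)$. Here $V_\lambda$ runs over the irreducible polynomial representations of $\GL(W)$ with $\lambda_1\le t$, and each summand is the span of the matrix coefficients of $V_\lambda$. Let $c_{\lambda\pi}$ be the multiplicity of the irreducible $G$-module $\pi$ in $V_\lambda$, and let $\Pi$ be the set of all $\pi$ that occur. Then $\dim R_t^G=\sum c_{\lambda\pi}^2$, and the Cauchy--Schwarz inequality gives
\[
\dim R_t=\sum_\lambda\Bigl(\sum_\pi c_{\lambda\pi}\dim\pi\Bigr)^2\le\dim R_t^G\cdot\sum_{\pi\in\Pi}(\dim\pi)^2.
\]
By the Peter--Weyl theorem, the last sum is the dimension of the space of restrictions of $R_t$ to $G$. The graphs of the elements of $G$ lie in the Lagrangian Grassmannian $\operatorname{LG}$ of $(W\oplus W,\omega\oplus-\omega)$. So this sum is at most $h^0(\operatorname{LG},\mathcal O(t))$. Weyl's dimension formula gives
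\[
\dim R_t=\prod_{1\le i,j\le m}\Bigl(1+\frac t{i+j-1}\Bigr),\qquad
h^0(\operatorname{LG},\mathcal O(t))=\prod_{1\le i\le j\le m}\Bigl(1+\frac{2t}{i+j}\Bigr).
\]
In the quotient, each of the $s$ factors with $i\le j$ is at least $\frac12$, and each of the $d$ factors with $i>j$ is at least $t/2m$. Since $s\le2d$ for $k\ge2$, the quotient is at least $(t/8m)^d$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $k\ge2$ and $n\ge42k$, then $\ED(k,n)\ge2\,(n/32k)^d$.
\end{theorem}
\begin{proof}
Let $n'=2\lfloor n/2\rfloor$ and $t=n'-20k-1$. Then $t\ge n-21k\ge n/2$. Apply Lemma~\ref{lem:pascal}, then Propositions~\ref{prop:hodge}, \ref{prop:degen}, and~\ref{prop:forms} with $n'$ in place of $n$, and finally Lemma~\ref{lem:count}:
\[
\ED(k,n)\ge\ED(k,n')\ge2p_g(X_A)\ge2p_g(H_B)\ge2\dim R_t^G\ge2\,(n/32k)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~\eqref{it:one} is Theorem~\ref{thm:one}. Part~\eqref{it:two} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since its lower bound is less than $1$ when $n<42k$. These two parts give the upper bound in \eqref{it:three}, and also the lower bound when $n\ge84k$.

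Let $2k\le n<84k$, so that $\log(n/k)$ is bounded, and put $j=\lfloor k/84\rfloor$. If $j\ge2$, then $n-k+j\ge84j$, and Lemma~\ref{lem:pascal} with part~\eqref{it:two} gives
\[
\ED(k,n)\ge\ED(j,n-k+j)\ge2^{2j^2-j}.
\]
Only finitely many pairs $(k,n)$ remain, and for them $\ED(k,n)\ge\binom nk\ge2$.
\end{proof}

For the ordinary Grassmannian, all stationary points are defined over the splitting field of one characteristic polynomial. The lower bound rules out a formula of this kind for the symplectic Grassmannian.

\begin{corollary}[No short closed form]\label{cor:closed}
Let $k=\lfloor n/2\rfloor\ge1$, and let the entries of $A\in\RR^{2n\times2n}$ be algebraically independent over $\QQ$. Suppose that some stationary point of $\delta_A$ on $\Gr_{\Sp}(2k,\RR^{2n})$, for instance the nearest point, is defined over a field obtained from $\QQ(A)$ by successively adjoining the roots of $q$ polynomials of degree at most $r$. Then $qr\log r\ge cn^2$ for an absolute constant $c>0$.
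\end{corollary}
\begin{proof}
The variety of stationary pairs $(X,A)$ is irreducible and defined over $\QQ$. So every stationary point generates an extension of $\QQ(A)$ of degree $\ED(k,n)$. Hence $(r!)^q\ge\ED(k,n)$, and Theorem~\ref{thm:main}\eqref{it:three} applies.
\end{proof}

\section{Conclusion}

The involution models of the ordinary and the symplectic Grassmannian are defined by nearly the same equations, yet their Euclidean distance degrees have different orders of growth. For $2\le k\le n/2$, both are of the form $\Theta(n/k)^{D}$. The exponent is $D=k$ for the former. For the latter it is $D=2k^2-k$, the number of Lagrange multipliers that remain after dividing by the symplectic group.

Two questions remain open. The first is the exact value of $\ED(k,n)$ for $2\le k\le n/2$, and in particular whether it is a polynomial in $n$ for fixed $k$. If it is, Theorem~\ref{thm:main} forces its degree to be $2k^2-k$. The second is how many of the stationary points can be real, as our lower bound counts complex ones.

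\end{document}
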